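\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\te}{\mathrm{e}}
\newcommand{\ti}{\mathrm{i}}
\newcommand{\D}{\mathrm{d}}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the central limit theorem for\\ empirical Fourier transforms of point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
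\noindent
We give a short proof of the multivariate central limit theorem (CLT) of
Klatt, Last and Henze for the empirical Fourier transform of a Brillinger
mixing point process in $\R^d$. The series for the logarithm of the generating
functional need not converge. Each of its partial sums, however, yields an
entire function that reproduces the moments of a linear statistic up to the
corresponding order. A second-order Taylor expansion and the Cauchy--Schwarz
inequality show that this function has a Gaussian limit. No cumulant of the
Fourier transform of order three or more has to be computed. The proof needs
neither regularity of the taper function nor a rate of decay of the pair
correlations, and it allows different wave vectors to have the same limit.
\end{abstract}

\section{Introduction}\label{intro}

A stationary point process with integrable pair correlations is {\em
hyperuniform} if its structure factor vanishes at the origin; see
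\cite{Torquato}. Klatt, Last and Henze \cite{KLH} designed a test for this
property that works with a single sample. Its theoretical basis is
\cite[Theorem~4.1]{KLH}: if the reduced factorial cumulant measures have
finite total variation, then, under mild further assumptions, the empirical
Fourier transforms at different wave vectors are asymptotically independent and
Gaussian. For $d=1$ the result goes back to Brillinger \cite{Brillinger72}.

The proof in \cite{KLH} follows Heinrich and Schmidt \cite{HS}. It writes the
joint cumulants of the Fourier transforms as sums, over partitions, of
integrals with respect to factorial cumulant measures, and it estimates these
integrals one by one. This conversion of factorial into ordinary cumulants is
the usual route to CLTs for linear statistics; see, e.g., \cite{NS,KY}. Other
CLTs under Brillinger mixing can be found in \cite{Ivanoff,MBL}.

Fourier transforms have also been treated under different hypotheses.
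Brillinger \cite{Brillinger82} starts from conditions on cumulant spectra. The
CLT in \cite{GRMO} concerns continuous tapers with an integrable Fourier
transform, which excludes the indicator function of a cube. Yang and Guan
\cite{YG} assume $\alpha$-mixing, and Bj\"orklund \cite{Bj} obtains a CLT at
almost every wave vector from completely positive entropy. As pointed out in
\cite{Bj}, the Fourier CLT can also be reached through the general cumulant
theory of \cite{BYY} for processes with fast mixing correlations.

In this paper we prove the theorem in the way one proves the CLT for
independent summands, by expanding the logarithm of a generating function to
second order. If $\beta_m$ denotes the $m$-th factorial cumulant measure of a
point process $\eta$, then, formally,
\begin{align}\label{eformal}
\log\BE\exp\Big(t\sum_{x\in\eta}f(x)\Big)
=\sum_{m=1}^\infty\frac1{m!}\int\prod_{i=1}^m\big(\te^{tf(x_i)}-1\big)\,
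\beta_m(\D(x_1,\ldots,x_m)).
\end{align}
Our hypotheses do not guarantee that either side is finite. We therefore cut
the series off after $N$ terms. This produces an entire function of $t$ and
does not affect the first $N$ moments. If $f$ is uniformly small and bounded in
$L^2$, then the terms $m=1,2$ give the mean and the variance, while each
further term is small on the complex unit disc. Cauchy's integral formula turns
this into convergence of moments.

Identity \eqref{eformal} is classical; see \cite[Chapter~5]{DVJ}. For
determinantal processes it underlies the cumulant computations of Costin and
Lebowitz \cite{CL}, Soshnikov \cite{Soshnikov}, and Johansson and Lambert
\cite{JL}. Expanding it in powers of $t$ gives the conversion formula mentioned
above. Our simplification comes from estimating its partial sums without
expanding them, and from reducing the whole theorem beforehand to one real test
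function with bounded support.

Section~\ref{sprelim} fixes the notation. Section~\ref{svar} introduces the
empirical Fourier transform and identifies the asymptotic variance.
Section~\ref{sclt} states the CLT and the truncated form of \eqref{eformal}.
Section~\ref{sscat} treats the scattering intensity, and Section~\ref{sfinal}
compares the two proofs. The complete argument is given in the appendices.

\section{Preliminaries}\label{sprelim}

Let $\eta$ be a simple stationary point process on $\R^d$ with intensity
$\gamma\in(0,\infty)$, such that $\BE\eta(B)^m<\infty$ for all bounded Borel
sets $B$ and all $m\in\N$. All functions are measurable, and $\|\cdot\|_p$ is
the norm of $L^p(\R^d)$. For integrable $f$ we put
\begin{align*}
X(f):=\sum_{x\in\eta}f(x)-\gamma\int f(x)\,\D x.
\end{align*}
By Campbell's formula, the sum converges absolutely almost surely, and
\begin{align}\label{eL1}
\BE|X(f)|\le2\gamma\|f\|_1.
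\end{align}

The {\em factorial moment measures} $\alpha_m$ and the {\em factorial cumulant
measures} $\beta_m$ are given on bounded sets by
\begin{align}\notag
\alpha_m(\cdot)&:=\BE\sideset{}{^{\ne}}\sum_{x_1,\ldots,x_m\in\eta}\I\{(x_1,\ldots,x_m)\in\cdot\},\\
\label{ebeta}
\beta_m(B_1\times\cdots\times B_m)&:=\sum_{j=1}^m(-1)^{j-1}(j-1)!
\sum_{\pi\in\Pi_{m,j}}\prod_{I\in\pi}\alpha_{|I|}(\times_{i\in I}B_i).
\end{align}
The first sum runs over tuples of distinct points, and $\Pi_{m,j}$ consists of
the partitions of $[m]:=\{1,\ldots,m\}$ into $j$ blocks. For a bounded function
$u\colon\R^d\to\C$ with bounded support, we write $\alpha_m[u]$ and
$\beta_m[u]$ for the integrals of $u(x_1)\cdots u(x_m)$ with respect to these
measures. The blocks of a partition can be ordered in $j!$ ways, and there are
$m!/(m_1!\cdots m_j!)$ ordered partitions with block sizes $m_1,\ldots,m_j$.
Hence \eqref{ebeta} gives
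\begin{align}\label{elog}
\frac{\beta_m[u]}{m!}=\sum_{j=1}^m\frac{(-1)^{j-1}}{j}
\sum_{\substack{m_1+\cdots+m_j=m\\ m_1,\ldots,m_j\ge1}}\;
\prod_{i=1}^j\frac{\alpha_{m_i}[u]}{m_i!}.
\end{align}

We have $\beta_1(\D x)=\gamma\,\D x$. For $m\ge2$, the {\em reduced} measure
$\beta^!_m$ is defined by
\begin{align}\label{ered}
\int F\,\D\beta_m=\iint F(x,x+y_2,\ldots,x+y_m)\,\D x\,\beta^!_m(\D(y_2,\ldots,y_m))
\end{align}
for bounded $F$ with bounded support. We assume throughout that $\eta$ is {\em
Brillinger mixing}, that is, that the total variations satisfy
\begin{align}\label{eB}
b_m:=|\beta^!_m|\big((\R^d)^{m-1}\big)<\infty,\quad m\ge2.
\end{align}
The {\em covariance measure} $C:=\gamma\delta_0+\beta^!_2$ is then a finite
signed measure. The {\em structure factor} is the even, non-negative function
\begin{align*}
S(k):=\frac1\gamma\int\te^{-\ti\langle k,y\rangle}\,C(\D y),\quad k\in\R^d.
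\end{align*}
For real $f\in L^2(\R^d)$ we put
\begin{align*}
V(f):=\iint f(x+y)f(x)\,\D x\,C(\D y).
\end{align*}
This integral converges absolutely by the Cauchy--Schwarz inequality. If $f$ is
bounded with bounded support, then $V(f)=\gamma\|f\|_2^2+\beta_2[f]$, which is
the variance of $X(f)$.

\section{Asymptotic variance}\label{svar}

Let the {\em taper function} $h\colon\R^d\to\R$ be bounded and integrable. Put
\begin{align*}
H(k):=\int h(x)^2\te^{-\ti\langle k,x\rangle}\,\D x,\qquad M_2(h):=H(0).
\end{align*}
For $r>0$ and $k\in\R^d$, the {\em empirical Fourier transform} of \cite{KLH}
and its centered version are
\begin{align*}
T_r(k)&:=r^{-d/2}\sum_{x\in\eta}h(x/r)\te^{-\ti\langle k,x\rangle}
-\I\{k=0\}\gamma r^{d/2}\int h(x)\,\D x,\\
T^\circ_r(k)&:=T_r(k)-\BE T_r(k).
\end{align*}
Thus $T_r^\circ(0)=T_r(0)$ and $T^\circ_r(-k)=\overline{T^\circ_r(k)}$. Unless
stated otherwise, limits refer to $r\to\infty$.

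Consider wave vectors $k_{j,r}\to k_j\in\R^d$, $j\in[n]$. We extend the list
symmetrically by $k_{0,r}:=k_0:=0$, $k_{-j,r}:=-k_{j,r}$ and $k_{-j}:=-k_j$,
and we assume that
\begin{align}\label{esep}
H\big(r(k_{j,r}-k_{l,r})\big)\to0,\quad j,l\in\{-n,\ldots,n\},\ j\ne l.
\end{align}
To pass from $T_r^\circ$ to $T_r$ we use the condition
\begin{align}\label{emean}
r^{-d/2}\int h(x/r)\te^{-\ti\langle k_{j,r},x\rangle}\,\D x\to0,\quad j\in[n].
\end{align}

\begin{example}\label{exKLH}\rm
Suppose that $k_1,\ldots,k_n$ are non-zero and that $k_j\ne\pm k_l$ for distinct
$j,l\in[n]$. Then $k_{-n},\ldots,k_n$ are distinct, so \eqref{esep} follows
from the Riemann--Lebesgue lemma.
\end{example}

\begin{example}\label{excube}\rm
Let $h$ be the indicator function of $[-1/2,1/2]^d$. Suppose that, for each
$r$, the vectors $k_{-n,r},\ldots,k_{n,r}$ are distinct points of
$(2\pi/r)\Z^d$. Then the expressions in \eqref{esep} and \eqref{emean} vanish
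identically, whatever the limits $k_j$ are.
\end{example}

Let $c_{-n},\ldots,c_n\in\C$ satisfy $c_{-j}=\overline{c_j}$. Then
\begin{align}\label{efr}
f_r(x):=r^{-d/2}h(x/r)\sum_{j=-n}^nc_j\te^{-\ti\langle k_{j,r},x\rangle}
\end{align}
is real and integrable, and $X(f_r)=\sum_jc_jT_r^\circ(k_{j,r})$. Since the sum
in \eqref{efr} is bounded by $\sum_j|c_j|$,
\begin{align}\label{esmall}
\sup_x|f_r(x)|\to0,\qquad\sup_r\|f_r\|_2<\infty.
\end{align}
The following result is proved in Subsection~\ref{app1}.

\begin{proposition}\label{pvar}
If \eqref{esep} holds, then
\begin{align*}
V(f_r)\to\sigma^2:=\gamma M_2(h)\sum_{j=-n}^n|c_j|^2S(k_j).
\end{align*}
\end{proposition}

\section{The central limit theorem}\label{sclt}

Let $Z_0,\ldots,Z_n$ be independent centered Gaussian random variables,
possibly degenerate. The variable $Z_0$ is real with variance
$\gamma M_2(h)S(0)$. For $j\in[n]$, the variable $Z_j$ is complex, with
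independent real and imaginary parts of variance $\gamma M_2(h)S(k_j)/2$.

\begin{theorem}\label{clt}
Let $\eta$ be Brillinger mixing, let $h$ be bounded and integrable, and let the
wave vectors $k_{j,r}\to k_j$ satisfy \eqref{esep}. Then
\begin{align}\label{eclt}
\big(T^\circ_r(0),T^\circ_r(k_{1,r}),\ldots,T^\circ_r(k_{n,r})\big)
\overset{d}{\longrightarrow}(Z_0,Z_1,\ldots,Z_n).
\end{align}
If \eqref{emean} holds as well, then $T_r^\circ$ may be replaced by $T_r$.
\end{theorem}

\begin{remark}\label{rKLH}\rm
Apart from the constant wave vector $0$, the wave vectors in
\cite[Theorem~4.1]{KLH} are those of Example~\ref{exKLH}, subject to
\eqref{emean}. That theorem is therefore contained in Theorem~\ref{clt}, with
the correction described in Remark~\ref{rzero}. It has three further
hypotheses, which we do not need: $h\ge0$ and, for some $p>0$,
\begin{align}\label{eextra}
\int\|y\|^p\,|\beta_2^!|(\D y)<\infty,\qquad
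\|h(\cdot+y)-h\|_1=O(\|y\|^p)\quad\text{as }y\to0.
\end{align}
\end{remark}

\begin{remark}\label{rzero}\rm
Read literally, the statement in \cite{KLH} assigns to $T_r(0)$ a complex limit
whose two components have variance $\gamma M_2(h)S(0)/2$. As $T_r(0)$ is real,
this is possible only if $M_2(h)S(0)=0$, and then it agrees with \eqref{eclt}.
In general the limit at the origin is the real variable $Z_0$. The test in
\cite{KLH} uses only non-zero wave vectors and is not affected.
\end{remark}

The proof of Theorem~\ref{clt} in Subsection~\ref{app3} uses the following
truncated form of \eqref{eformal}, which is proved in Subsection~\ref{app2}.

\begin{lemma}\label{lmom}
Let $f\colon\R^d\to\R$ be bounded with bounded support, and let $N\in\N$. Then
\begin{align}\label{eK}
K_{N,f}(t):=-t\gamma\int f(x)\,\D x+\sum_{m=1}^N\frac{\beta_m[\te^{tf}-1]}{m!},\quad t\in\C,
\end{align}
is an entire function, and $\BE X(f)^q$ is the $q$-th derivative of
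$\exp K_{N,f}$ at $0$ for each $q\le N$.
\end{lemma}

\section{Limit law of the scattering intensity}\label{sscat}

Let $h$ be the cubic taper of Example~\ref{excube}, and let
$W_r:=[-r/2,r/2]^d$. The {\em scattering intensity} is
$\mathcal S_r(k):=r^d|T_r(k)|^2/\eta(W_r)$, with the value $0$ if
$\eta(W_r)=0$.

\begin{corollary}\label{cscat}
For wave vectors $k_{j,r}\to k_j$ as in Example~\ref{excube}, the variables
$\mathcal S_r(k_{j,r})$, $j\in[n]$, converge jointly in distribution to
independent exponential random variables with means $S(k_j)$. A variable with
mean $0$ is understood to vanish.
\end{corollary}
\begin{proof}
By Theorem~\ref{clt}, $r^{-d}\eta(W_r)=\gamma+r^{-d/2}T_r(0)\to\gamma$ in
probability. Hence the joint limit is $(|Z_j|^2/\gamma)_{j\in[n]}$. Its $j$-th
entry is distributed as $S(k_j)/2$ times a $\chi^2$-variable with two degrees
of freedom.
\end{proof}

\begin{remark}\rm
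In contrast to \cite[Proposition~5.2]{KLH}, the corollary applies to
neighboring points of $(2\pi/r)\Z^d$. For $\alpha$-mixing processes, wave
vectors with a common limit were treated in \cite[Theorem~3.2]{YG}, provided
that their distance is of larger order than $1/r$. If $S(k_j)=0$, the corollary
says nothing about the ratio $\mathcal S_r(k_{j,r})/S(k_{j,r})$.
\end{remark}

\section{Final remarks}\label{sfinal}

Our proof shares the Cram\'er--Wold device and the method of moments with the
one in \cite[Subsections~11.1 and~11.2]{KLH}. Four parts of the latter are no
longer needed.
\begin{enumerate}
\item[(i)] The partition formula for joint cumulants and the estimation of its
terms give way to Lemma~\ref{lmom} and the bound \eqref{eCS}. Partitions occur
only in the definition of $\beta_m$.
\item[(ii)] No cumulant identity has to be extended to functions with unbounded
support. The support is cut off at a radius depending on $r$, at a cost
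controlled by \eqref{eL1}.
\item[(iii)] There is no passage from complex cumulants and covariances to
those of real and imaginary parts, since $f_r$ is real from the start.
\item[(iv)] The case-by-case analysis of the covariances, which relies on
\eqref{eextra}, becomes one application of dominated convergence. This is the
familiar argument for the asymptotic number variance (see, e.g.,
\cite[Section~2]{KLH}), applied to $f_r$ in place of an indicator function.
\end{enumerate}

\section{Appendices}

\subsection{Proof of Proposition \ref{pvar} (asymptotic variance)}\label{app1}

Fix $y\in\R^d$. Using $f_r=\overline{f_r}$ and substituting $rx$ for $x$, we get
\begin{align*}
\int f_r(x+y)f_r(x)\,\D x=\sum_{j,l}c_j\overline{c_l}\,\te^{-\ti\langle k_{j,r},y\rangle}
\int h(x+y/r)h(x)\te^{-\ti r\langle k_{j,r}-k_{l,r},x\rangle}\,\D x.
\end{align*}
The last integral differs from $H(r(k_{j,r}-k_{l,r}))$ by at most
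$\|h\|_2\|h(\cdot+y/r)-h\|_2$, which tends to $0$ because translation is
continuous in $L^2$. By \eqref{esep}, the left-hand side therefore tends to
$M_2(h)\sum_j|c_j|^2\te^{-\ti\langle k_j,y\rangle}$. Its modulus is at most
$\sup_r\|f_r\|_2^2<\infty$. Integrating with respect to $C(\D y)$ and using
dominated convergence gives the result.\qed

\subsection{Proof of Lemma \ref{lmom} (truncated generating function)}\label{app2}

Put $u_t:=\te^{tf}-1$ and $a:=\gamma\int f(x)\,\D x$. Write $\equiv$ for
equality of the Taylor coefficients at $t=0$ up to order $N$. The power series
of $u_t(x_1)\cdots u_t(x_m)$ has no terms of degree less than $m$, converges
uniformly in $(x_1,\ldots,x_m)$, and vanishes outside a fixed bounded set. It
can thus be integrated term by term, so that $\alpha_m[u_t]$ and $\beta_m[u_t]$
are entire and are $O(t^m)$ as $t\to0$. Multiplying out a finite product gives
\begin{align*}
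\te^{tX(f)}=\te^{-at}\prod_{x\in\eta}(1+u_t(x))
\equiv\te^{-at}\bigg(1+\sum_{m=1}^N\frac1{m!}
\sideset{}{^{\ne}}\sum_{x_1,\ldots,x_m\in\eta}u_t(x_1)\cdots u_t(x_m)\bigg).
\end{align*}
Taking the expectation of each coefficient, we obtain
\begin{align*}
\sum_{q=0}^N\frac{t^q}{q!}\BE X(f)^q\equiv\te^{-at}(1+A(t)),\qquad
A(t):=\sum_{m=1}^N\frac{\alpha_m[u_t]}{m!}.
\end{align*}
A product $\alpha_{m_1}[u_t]\cdots\alpha_{m_j}[u_t]$ with $m_1+\cdots+m_j>N$ is
$\equiv0$. Hence \eqref{elog} yields
\begin{align*}
\log(1+A(t))\equiv\sum_{j=1}^N\frac{(-1)^{j-1}}{j}A(t)^j\equiv\sum_{m=1}^N\frac{\beta_m[u_t]}{m!}.
\end{align*}
Exponentiating gives $\te^{-at}(1+A(t))\equiv\exp K_{N,f}(t)$, as required.\qed

\subsection{Proof of Theorem \ref{clt} (central limit theorem)}\label{app3}

The last assertion follows from \eqref{eclt}, because $\BE T_r(k_{j,r})\to0$ by
Campbell's formula and \eqref{emean}. Every real linear form on $\R\times\C^n$
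can be written as $c_0z_0+2\sum_{j=1}^n\operatorname{Re}(c_jz_j)$ with
$c_0\in\R$. It maps the left-hand side of \eqref{eclt} to $X(f_r)$, and the
right-hand side to a centered normal variable with the variance $\sigma^2$ of
Proposition~\ref{pvar}. By the Cram\'er--Wold device, we have to show that
$X(f_r)$ converges in distribution to this variable.

We use only \eqref{esmall} and $V(f_r)\to\sigma^2$. For each $r$, dominated
convergence provides a ball $B$ such that $g_r:=f_r\I_B$ satisfies
$\|f_r-g_r\|_1+|V(f_r)-V(g_r)|\le1/r$. The functions $g_r$ have the same two
properties, and $\BE|X(f_r)-X(g_r)|\to0$ by \eqref{eL1}. So we may assume that
each $f_r$ has bounded support.

Write $f:=f_r$ and $\varepsilon:=\sup|f|$, with $r$ so large that
$\varepsilon\le1$. For $m\ge2$ and $F$ with bounded support, \eqref{ered} and
the Cauchy--Schwarz inequality show that
\begin{align}\label{eCS}
\Big|\int F\,\D\beta_m\Big|\le b_m\|f\|_2^2\quad\text{whenever}\quad
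|F(x_1,\ldots,x_m)|\le|f(x_1)f(x_2)|.
\end{align}
Let $t\in\C$ with $|t|\le1$, and put $u:=\te^{tf}-1$. The exponential series
gives $|u|\le2|f|$, $|u-tf|\le\varepsilon|f|$, and the first of the following
bounds. The other two are then immediate:
\begin{align*}
|u(x_1)-tf(x_1)-t^2f(x_1)^2/2|&\le\varepsilon f(x_1)^2,\\
|u(x_1)u(x_2)-t^2f(x_1)f(x_2)|&\le3\varepsilon|f(x_1)f(x_2)|,\\
|u(x_1)\cdots u(x_m)|&\le2^m\varepsilon|f(x_1)f(x_2)|,\quad m\ge3.
\end{align*}
Fix $N\ge2$. We insert these bounds into \eqref{eK}, apply \eqref{eCS}, and
recall that $V(f)=\gamma\|f\|_2^2+\beta_2[f]$. This gives
\begin{align*}
\sup_{|t|\le1}\Big|K_{N,f}(t)-\frac{t^2}{2}V(f)\Big|
\le\varepsilon\|f\|_2^2\Big(\gamma+\sum_{m=2}^N\frac{2^mb_m}{m!}\Big).
\end{align*}
The right-hand side tends to $0$ by \eqref{eB} and \eqref{esmall}. Hence
$\exp K_{N,f_r}(t)\to\te^{\sigma^2t^2/2}$ uniformly on the closed unit disc.
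By Cauchy's integral formula, the derivatives at $0$ converge as well. Since
$N$ is arbitrary, Lemma~\ref{lmom} shows that every moment of $X(f_r)$ tends to
the corresponding moment of the centered normal law with variance $\sigma^2$.
This law is determined by its moments, also if $\sigma=0$. Convergence of all
moments to those of such a law implies convergence in distribution
\cite[Theorem~30.2]{Billingsley}.\qed

\end{document}
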